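# How Far the Stein Risk-Minimization Estimator of a p × m Normal Mean Matrix Is from Minimaxity when m ≥ p + 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein (1973) proposed an isotonized singular value shrinkage estimator of a $p\times m$ normal mean matrix with identity covariance. Kubokawa and Tsukuma (2008) proved its minimaxity under quadratic loss for $p=2,3$ and $m\ge2p$, and their simulations suggested minimaxity also in cases with $m<2p$. This paper determines, up to absolute constants, by how much its maximum risk exceeds the minimax value $mp$ for all $m\ge p+2$. The excess is zero for $m\ge2p$. For $p+2\le m<2p$ it has the exact order
$$\frac{\varepsilon^3}{(m-p)\log(e/\varepsilon)},\qquad \varepsilon=\frac{2p-m}{p}.$$
Thus minimaxity fails throughout this range, but the excess is bounded uniformly in both dimensions. The same results hold for the positive-part estimator.

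*Key words and phrases:* Excess risk, isotonic regression, Laguerre zeros, lower bound, minimaxity, singular value shrinkage, unbiased estimate of risk.

## 1 Introduction

Let $X\sim\mathcal N_{p\times m}(\Theta,I_p\otimes I_m)$, and evaluate an estimator $\delta$ of $\Theta$ by the risk $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where $\|\cdot\|$ is the Frobenius norm. The minimax risk is $mp$. We assume throughout that $m\ge p+2$, and put
$$c=m-p-1\ge1,\qquad s=2p-m,\qquad \varepsilon=s/p.$$

Write the singular value decomposition as $X=ULV^t$, with $L=\mathrm{diag}(l_1,\dots,l_p)$, $l_1>\dots>l_p>0$, and let $\lambda_i=l_i^2$. Efron and Morris (1972) shrink $l_i$ by the fraction $c/\lambda_i$. By minimizing the main part of his unbiased risk estimator, Stein (1973) was led to the fractions
$$\phi_i=\frac c{\lambda_i}+2\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$
These need not increase with $i$, so they are replaced by their weighted isotonic regression
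$$g_i=\min_{\beta\ge i}\max_{\alpha\le i}\bar\phi_{\alpha,\beta},\qquad \bar\phi_{\alpha,\beta}=\frac{\sum_{j=\alpha}^\beta\lambda_j\phi_j}{\sum_{j=\alpha}^\beta\lambda_j}.\tag{1.1}$$
The **Stein risk-minimization (RM) estimator** and its positive part are
$$\delta^{RM*}=U\,\mathrm{diag}\{l_i(1-g_i)\}V^t,\qquad \delta_+^{RM*}=U\,\mathrm{diag}\{l_i(1-g_i)_+\}V^t.$$

The closest earlier work is Kubokawa and Tsukuma (2008), who took up Stein's conjecture that $\delta^{RM*}$ is minimax. They proved it for $p=2,3$ and $m\ge2p$ by enumerating the pooling patterns. For general $p$ they bounded the unbiased risk estimator on the set where no pooling occurs. Their simulations at $(p,m)=(5,8)$ and $(10,15)$ supported the conjecture. Later work on singular value shrinkage, including Matsuda and Komaki (2015), Matsuda and Strawderman (2022) and Matsuda (2023), gives minimaxity results for other estimators. To our knowledge, the maximum risk of $\delta^{RM*}$ has not been evaluated for $m<2p$.

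Our aim is to find how far the minimaxity theorem extends and how much is lost beyond that point. We show that it extends exactly to $m\ge2p$, and we give matching upper and lower bounds on the excess risk in the remaining range. There the unbiased estimator of the risk difference is homogeneous of degree $-1$ in $\lambda$ and takes positive values, so it is unbounded above. The upper bounds therefore need a probabilistic argument, which measures how often the noise forces pooling.

Section 2 states the results, and Section 3 proves them. Section 4 relates them to the earlier simulations.

## 2 Maximum risk of the Stein risk-minimization estimator

Define
$$\mathcal E(p,m)=\sup_\Theta R(\delta^{RM*},\Theta)-mp,$$
and define $\mathcal E_+(p,m)$ in the same way for $\delta_+^{RM*}$. Taking the positive part does not increase the risk (Tsukuma, 2008; see Lemma 3.4), so $0\le\mathcal E_+\le\mathcal E$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

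We begin by removing the restriction $p\le3$.

**Proposition 2.1** *If $m\ge\max(2p,p+2)$, then $\mathcal E(p,m)=0$.*

Without the condition $m\ge2p$, there is still a bound that does not grow with the dimensions.

**Proposition 2.2** *For all $m\ge p+2$, we have $\mathcal E(p,m)\lesssim1/(m-p)$.*

A smaller bound holds when $m$ is slightly below $2p$.

**Proposition 2.3** *There is an absolute constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal E(p,m)\lesssim\frac{\varepsilon^3}{p\log(e/\varepsilon)}.$$

The following lower bound shows that these estimates are sharp when taken together.

**Proposition 2.4** *If $p+2\le m<2p$, then*
$$\mathcal E_+(p,m)\gtrsim\frac{\varepsilon^3}{(m-p)\log(e/\varepsilon)}.$$

Using Proposition 2.3 for $\varepsilon\le\varepsilon_0$ and Proposition 2.2 otherwise, we obtain the main result.

**Theorem 2.1** *Let $m\ge p+2$. Each of $\delta^{RM*}$ and $\delta_+^{RM*}$ is minimax if and only if $m\ge2p$. Uniformly over $p+2\le m<2p$,*
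$$\mathcal E(p,m)\asymp\mathcal E_+(p,m)\asymp\frac{(2p-m)^3}{p^3(m-p)\log\{ep/(2p-m)\}}.$$

For example, the excess has order $1$ when $m=p+2\ge5$. It has order $1/p$ when $m/p$ is fixed in $(1,2)$, and order $1/(p^4\log p)$ when $m=2p-1\ge5$.

## 3 Proofs of the risk bounds

Put $u_{ij}=1/(\lambda_i-\lambda_j)$ and $k_i=p-i+1$. For an interval $b$ of $n_b$ indices,
$$\sum_{i\in b}\lambda_i\phi_i=n_b(c+n_b-1)+2\sum_{i\in b,\,j\notin b}\lambda_iu_{ij}.\tag{3.1}$$
The last sum is nonnegative if $1\in b$ and nonpositive if $p\in b$. Hence (1.1) gives
$$0<g_i\le\bar g_i:=\max_{k_i\le n\le p}\frac{n(c+n)}{\lambda_{p-n+1}+\dots+\lambda_p}\le\frac m{\lambda_p}.\tag{3.2}$$

A *block* is a maximal interval $b$ on which $g$ has a constant value $g_b$. The block containing $i$ is $b(i)$, and $i$ is a *singleton* if $b(i)=\{i\}$. The partial sums $\sum_{i\le k}\lambda_i(\phi_i-g_i)$ are nonnegative and vanish at the ends of blocks (Robertson, Wright and Dykstra, 1988, Chapter 1). Summation by parts shows that, whenever $h_i$ is nondecreasing in $i$ within each block,
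$$c\sum_ih_i+2\sum_{i<j}(\lambda_ih_i-\lambda_jh_j)u_{ij}=\sum_i\lambda_i\phi_ih_i\le\sum_i\lambda_ig_ih_i.\tag{3.3}$$
Equality holds if $h$ is constant on blocks.

We use the notation
$$A=\sum_i\lambda_ig_i^2,\quad G=\sum_ig_i,\quad H=\sum_i\lambda_i^{-1},\quad D=\sum_{i<j}(\lambda_i+\lambda_j)u_{ij}(g_j-g_i),$$
$$w_i=\frac{\lambda_i}{\sum_{j\in b(i)}\lambda_j},\qquad q_i=\sum_{j\notin b(i)}\lambda_ju_{ij}^2,\qquad P_b=\sum_{j\notin b}\ \sum_{i<k,\ i,k\in b}\lambda_ju_{ji}u_{jk},$$
$$Q=\sum_iq_i,\qquad P=\sum_bP_b,\qquad \Pi=\sum_{b:\,n_b\ge2}(n_b^2g_b+P_b).$$
All these quantities are nonnegative. Lemma 3.4 will identify Stein's unbiased estimator of the risk difference as
$$\widehat\Delta=-A-4\sum_b(n_b-1)g_b+8\sum_iw_iq_i.\tag{3.4}$$

### 3.1 Preliminary lemmas

The first lemma extends Proposition 2.2 of Kubokawa and Tsukuma (2008) to every pooling pattern. It uses the three-term identity underlying their Lemma 3.1,
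$$\lambda_iu_{ij}u_{ik}+\lambda_ju_{ji}u_{jk}+\lambda_ku_{ki}u_{kj}=0.\tag{3.5}$$

**Lemma 3.1** *We have $A=(m-2)G-D$ and $4(Q+P)\le A$. Moreover,*
$$\widehat\Delta\le sG-D-\Pi,\tag{3.6}$$
*with equality if all indices are singletons.*

**Proof.** The formula for $A$ follows from (3.3) with $h=g$ and
$$2(\lambda_ig_i-\lambda_jg_j)u_{ij}=g_i+g_j-(\lambda_i+\lambda_j)u_{ij}(g_j-g_i).\tag{3.7}$$

Next take $h_i=\sum_{j\notin b(i)}u_{ij}$. This is nondecreasing within blocks and sums to zero, so
$$\sum_i\lambda_i\phi_ih_i=2\sum_i\sum_{j\notin b(i)}\sum_{k\ne i}\lambda_iu_{ij}u_{ik}=2(Q+P).$$
Indeed, the terms with $k=j$ give $Q$ by symmetry. By (3.5), three indices in different blocks contribute zero. Two indices $i,k$ in one block and an index $j$ outside it contribute $\lambda_ju_{ji}u_{jk}$.

On the other hand, $\sum_i\lambda_ig_ih_i$ is the sum of $(\lambda_ig_i-\lambda_jg_j)u_{ij}$ over pairs $i<j$ in different blocks. Thus (3.3) and (3.7) give
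$$4(Q+P)\le(p-1)G-D-\sum_bn_b(n_b-1)g_b\le A.$$
Substituting the first inequality into $\widehat\Delta\le-A+8Q$ proves (3.6). When all indices are singletons, both steps used for (3.6) are equalities. ∎

Let $M(t)=\sum_j\min(g_j,t)$ and $M_i=M(g_i)$. The next lemma is an analogue, for isotonized configurations, of bounds on the extreme zeros and spacings of Laguerre polynomials (Krasikov, 2003; Chrétien and Darses, 2014).

**Lemma 3.2** *For every $i$,*
$$q_i\le2M_i,\qquad \lambda_ig_i^2\le2cg_i+4M_i,\qquad \lambda_ig_i\le2c+4p.$$
*Also $\lambda_pg_p\ge c^2/(2c+4p)$.*

**Proof.** Let $b(i)=[\alpha,\beta]$, $\lambda_0=\infty$ and $\lambda_{p+1}=0$. Take $z$ in one of the gaps $(\lambda_\alpha,\lambda_{\alpha-1})$ and $(\lambda_{\beta+1},\lambda_\beta)$. Then $h_j=1/(\lambda_j-z)$ increases within blocks, and $(g_j-g_i)h_j\le0$. Hence
$$(\lambda_jg_j-zg_i)h_j=g_j+z(g_j-g_i)h_j=g_i+\lambda_j(g_j-g_i)h_j\le\min(g_i,g_j).$$
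Put $\sigma=\sum_jh_j$ and $\sigma_2=\sum_jh_j^2$. The left side of (3.3) is $c\sigma-z(\sigma^2-\sigma_2)$, so
$$z\sigma_2\le M_i+z\sigma^2+(zg_i-c)\sigma.\tag{3.8}$$

In a gap between two of the $\lambda_j$, the function $\sigma$ runs from $-\infty$ to $\infty$. At its zero, $\sum_j\lambda_jh_j^2=\sigma+z\sigma_2\le M_i$. Also $|u_{ij}|\le|h_j|$ for every $j$ on the opposite side of the gap from $i$. Adding the contributions of the two sides gives $q_i\le2M_i$.

By the intermediate value theorem, each gap, including $(\lambda_1,\infty)$ and $(0,\lambda_p)$, contains a $z$ with $\sigma=(c-zg_i)/(2z)$. At this point (3.8) gives
$$(zg_i-c)^2\le4zM_i\le4pzg_i.$$
The upper gap, where $z>\lambda_i$, yields the second and third assertions. The lower gap with $i=p$, where $z<\lambda_p$, yields the last. ∎

We also need the majorant $\bar M_i=\sum_j\min(\bar g_i,\bar g_j)\ge M_i$. If one singular value changes by a factor between $1/3$ and $3$ and the ordering is kept, then $\bar M_i$ changes by a factor of at most $9$.

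**Lemma 3.3** *Let $B=\sum_ik_i^2/\lambda_i$. Then:*

(1) *$G\le\sqrt{AH}$, $\ c^2H\le A$, $\ cG\le A$ and $B\le4A$.*

(2) *$g_i\le4A/k_i^2$, $\ M(t)\le4\sqrt{At}$ and $M_i\le8A/k_i$.*

(3) *$\sum_i\bar M_i\lesssim A$.*

**Proof.** For (1), taking $h_i=1/\lambda_i$ in (3.3) and using Cauchy–Schwarz gives $cH\le G\le\sqrt{AH}$. The first three bounds follow. For $h_i=\sum_r(\lambda_i+\lambda_r)^{-1}$, the left side of (3.3) equals
$$c\sum_ih_i+\sum_r\sum_{i\ne j}\frac{\lambda_r}{(\lambda_i+\lambda_r)(\lambda_j+\lambda_r)}=\Big(c-\frac12\Big)\sum_ih_i+\sum_i\lambda_ih_i^2.$$
Cauchy–Schwarz on the right side of (3.3) now gives $\sum_i\lambda_ih_i^2\le A$. Since $h_i\ge k_i/(2\lambda_i)$, we get $B\le4A$.

For (2), note that $g_ik_i^2/2\le\sum_jk_jg_j\le\sqrt{AB}\le2A$. Hence
$$M(t)\le\int_0^\infty\min(t,4A/x^2)\,dx=4\sqrt{At},$$
and the bound on $M_i$ follows.

For (3), write $x_j=\lambda_{p-j+1}$. Cauchy–Schwarz gives $n^6/9\le(\sum_{j\le n}x_j)(\sum_{j\le n}j^4/x_j)$. As $(c+n)/n\le(c+j)/j$ for $j\le n$,
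$$\bar g_i\le9\sum_{j=1}^p\frac{(c+j)j^3}{\max(j,k_i)^4x_j}.$$
Therefore $\sum_i\bar M_i\le2\sum_ik_i\bar g_i\lesssim\sum_j(c+j)j/x_j\lesssim A$, by (1). ∎

Put $\xi_i=(U^t\Theta V)_{ii}$. We choose the common sign of each pair of singular vectors at random. With respect to Lebesgue measure for $L$ and the invariant measures for $U$ and $V$, the density of $(U,L,V)$ is then proportional to
$$\exp\Big\{\sum_i(l_i\xi_i-l_i^2/2)\Big\}\prod_il_i^{c+1}\prod_{i<j}(\lambda_i-\lambda_j).\tag{3.9}$$
This uses the standard Jacobian of the singular value decomposition (Edelman and Rao, 2005).

**Lemma 3.4** *For every $\Theta$,*
$$R(\delta_+^{RM*},\Theta)\le R(\delta^{RM*},\Theta)=mp+E\widehat\Delta,\qquad EH\lesssim1+E[A^{2/3}].$$

**Proof.** Suppose that $h_i(\lambda)$ is locally Lipschitz and that $\lambda_p(|h_i|+\lambda_i|\partial h_i/\partial\lambda_i|)$ is bounded. Integration by parts in $l_i$ gives Stein's identity in the form
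$$E[(l_i-\xi_i)l_ih_i]=E\Big[\lambda_i\phi_ih_i+2\frac{\partial(\lambda_ih_i)}{\partial\lambda_i}\Big].\tag{3.10}$$
Since $c\ge1$, the two products in (3.9) make all terms integrable and the boundary terms zero.

The function $g_i$ is locally Lipschitz by (1.1). On the set where a given block partition occurs, it equals a smooth block average. Thus (3.1) gives $\lambda_i\,\partial g_i/\partial\lambda_i=-w_i(g_i+2q_i)$ almost everywhere. By (3.2) and Lemma 3.2, (3.10) applies to $h=g$. The loss of $\delta^{RM*}$ is
$$\|X-\Theta\|^2+A-2\sum_i(l_i-\xi_i)l_ig_i,$$
and $\sum_i\lambda_i\phi_ig_i=A$. This proves the risk formula.

Reversing the $i$-th column of $V$ changes the sign of $\xi_i$ alone, so (3.9) shows that $E[\xi_i\mid L]\ge0$. The loss of $U\mathrm{diag}(\psi_i)V^t$ is $\|\Theta\|^2+\sum_i(\psi_i^2-2\psi_i\xi_i)$. Replacing a negative $\psi_i(L)$ by zero therefore cannot increase the risk.

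Finally, use (3.10) with $h_i=1/\{\lambda_i(1+\lambda_i)\}$, and put $S=\sum_i(1+\lambda_i)^{-1}$. From $E[\xi_i\mid L]\ge0$ and the identity in (3.3),
$$ES\ge E[c(H-S)-2S^2].$$
Hence $EH\le2E[S+S^2]$. Splitting the sum at $k_i=x$ gives $S\le x+B/x^2$ for every $x>0$. So $S\le2B^{1/3}\lesssim A^{1/3}$. ∎

The upper bounds are obtained by varying one singular value at a time. Fix $i<p$, and condition on $\mathcal F_i=\sigma(U,V,l_j:j\ne i)$. Let $f$ be the conditional density of $t=l_i$ on $\mathcal T=(l_{i+1},l_{i-1})$, where $l_0=\infty$. Let $I\subset\mathcal T$ be the set on which $i$ is a singleton. With $g_0=0$, define
$$v(t)=\frac c{t^2}+\sum_{j\ne i}\Big\{\frac1{(t-l_j)^2}+\frac1{(t+l_j)^2}\Big\},\qquad \rho=(1+v)^{-1/2},\qquad J_i=g_{i+1}-g_{i-1}.$$

**Lemma 3.5** (1) *The functions $v^{-1/2}$ and $\rho$ are $1$-Lipschitz. They are smaller than $t$ and than the distance from $t$ to the ends of $\mathcal T$.*

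(2) *The set $I$ is an open interval, possibly empty. On it, $4q_i\le v\le9M_i$. For $t,t'\in I$,*
$$\Big|\int_t^{t'}\frac{v(y)}y\,dy\Big|\le J_i(t).\tag{3.11}$$

(3) *If $v\le\bar v$ on $[t_0-d,t_0+d]\subset\mathcal T$, then $f\ge f(t_0)\exp\{-(1+2\bar v)d^2/2\}$ on at least one of $[t_0-d,t_0]$ and $[t_0,t_0+d]$.*

**Proof.** Part (1) follows from the definition of $v$ and $|v'|\le2v^{3/2}$.

For (2), put $g^-=\max_{\alpha<i}\bar\phi_{\alpha,i-1}$, with $g^-=0$ if $i=1$, and $g^+=\min_{\beta>i}\bar\phi_{i+1,\beta}$. These are the adjacent end values of the separate isotonic regressions on the two sides of $i$. Hence $i$ is a singleton exactly when $g^-<\phi_i<g^+$, and then $(g_{i-1},g_i,g_{i+1})=(g^-,\phi_i,g^+)$.

As $t$ increases, $\phi_i$ decreases and every other $\phi_j$ increases. Thus $I$ is an open interval. For $t,t'\in I$, we have
$$\phi_i(t)<\phi_i(t')<g^+(t')\le g^+(t)\quad(t'<t),\qquad g^-(t)\le g^-(t')<\phi_i(t')<\phi_i(t)\quad(t'>t).$$
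So $|\phi_i(t')-\phi_i(t)|\le J_i(t)$. Since $(t\phi_i)'=-v$ and $\phi_i>0$ on $I$, we have $-\phi_i'\ge v/t$ there. This proves (3.11). Also $v=g_i+4q_i$ on $I$, and Lemma 3.2 bounds this by $9M_i$.

For (3), (3.9) gives $-(\log f)''=1+v+t^{-2}\le1+2v$. Apply Taylor's formula in a direction in which the derivative of $\log f$ at $t_0$ is nonnegative. ∎

### 3.2 Proof of Proposition 2.1

If $s\le0$, then (3.6) gives $\widehat\Delta\le0$. The assertion follows from Lemma 3.4. ∎

### 3.3 Proof of Proposition 2.2

Let $K$ be a positive integer with $c\le1600K$, to be chosen at the end.

*Step 1: pooled indices.* Call $k<p$ *wide* if $\lambda_{k+1}\le\frac23\lambda_k$. Call an index $i$ of the block $[\alpha,\beta]$ *exceptional* if there is a wide $k$ with $i\le k\le\min(\alpha+1,\beta)$. Let $\mathcal L$ be the set of exceptional indices. We claim that every block $b$ with $n_b\ge2$ satisfies
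$$\sum_{i\in b\setminus\mathcal L}w_iq_i\le\frac{12}{25}\Big(P_b+\sum_{i\in b}q_i\Big).\tag{3.12}$$
If $\alpha$ or $\alpha+1$ is wide, every nonexceptional index of $b$ has $w_i\le2/5$. If neither is wide and $n_b\ge3$, every weight is at most $(1+\frac23+\frac49)^{-1}=9/19<12/25$.

In the remaining case, $n_b=2$ and both weights are at most $3/5$. Put $x=\lambda_\alpha-\lambda_{\alpha+1}$. As the two indices are pooled,
$$0\le\phi_\alpha-\phi_{\alpha+1}=\frac4x-\frac{cx}{\lambda_\alpha\lambda_{\alpha+1}}-2x\sum_{j\notin b}u_{j\alpha}u_{j,\alpha+1}.$$
For $j\notin b$, write $u=u_{j\alpha}$ and $u'=u_{j,\alpha+1}$. All products $uu'$ are positive, so each satisfies $x^2uu'\le2$. Since $u-u'=xuu'$, this gives $u^2+u'^2\le4uu'$. Hence $q_\alpha+q_{\alpha+1}\le4P_b$, and (3.12) follows from $\frac35\cdot\frac45=\frac{12}{25}$.

*Step 2: exceptional indices.* Let $i$ be exceptional, with $\alpha$ and $k$ as above. We have $\sum_{r=\alpha}^k\lambda_r\phi_r\ge\sum_{r=\alpha}^k\lambda_rg_r>0$, and $\lambda_ru_{rj}\le3$ for $r\le k<j$. Applying (3.1) to $[\alpha,k]$ gives
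$$\sum_{j<\alpha}\lambda_iu_{ji}\le c+1+6(p-k)\le6(c+k_i).$$
Now $\lambda_i\lambda_ju_{ij}^2$ equals $\lambda_iu_{ji}+(\lambda_iu_{ji})^2$ for $j<\alpha$, and is at most $9$ for $j>k$. Thus $q_i\lesssim(c+k_i)^2/\lambda_i$.

Along the increasing list of exceptional indices, $\lambda_i$ falls to at most $2/3$ of its value every two steps. Hence $\sum_{i\in\mathcal L,\,i\le j}\lambda_i^{-1}\le6/\lambda_j$. Also $k_i(c+k_i)^2\le4\sum_{j\ge i}(c+k_j)^2$. By Lemma 3.3(1),
$$\sum_{i\in\mathcal L,\,k_i>K}q_i\lesssim\frac1K\sum_j\frac{(c+k_j)^2}{\lambda_j}\lesssim\frac AK.$$

For the indices with $k_i\le K$, use $q_i\le2M_i\le2G$. Let $\mathcal S$ be the set of nonexceptional singletons with $k_i>K$. From (3.4), (3.12) and $4(Q+P)\le A$, we obtain
$$\widehat\Delta\le-\frac A{25}+16KG+\frac{CA}K+8\sum_{i\in\mathcal S}q_i.\tag{3.13}$$

*Step 3: singletons with a short interval.* Fix $0<\eta\le1/4$. Call a singleton $i<p$ *short* if its interval satisfies $|I|\le\eta\rho(l_i)$.

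Condition on $\mathcal F_i$, and suppose that $i$ is short for some value of $l_i$. By Lemma 3.5(1), the closure of $I$ lies in $\mathcal T$. Let $t_0$ maximize $f$ on this closure, and put $\rho_0=\rho(t_0)$. The Lipschitz property gives $|I|\le2\eta\rho_0$.

The window $|t-t_0|\le\rho_0/2$ contains $I$ and lies in $\mathcal T\cap[t_0/2,3t_0/2]$. On this window, $1+v\le4/\rho_0^2$, and $\bar M_i$ varies by a factor of at most $9$. Lemma 3.5(3) gives $f\ge f(t_0)/e$ on one half of it. Since $q_i\le2\bar M_i$,
$$\int_Iq_if\,dt\lesssim\eta\rho_0f(t_0)\bar M_i(t_0)\lesssim\eta\int_{\mathcal T}\bar M_if\,dt.$$
Taking expectations and using Lemma 3.3(3), we get
$$E\sum_{i\text{ short}}q_i\lesssim\eta\,EA.\tag{3.14}$$

*Step 4: the other singletons.* If $i\in\mathcal S$ is not short, then $I$ contains a segment of length $\eta\rho(l_i)/2$ with endpoint $l_i$. On this segment $v(y)\ge v(l_i)/4$ and $y\le2l_i$. So (3.11) gives $J_i\ge\eta\rho v/(16l_i)$. As $4q_i\le v\le72A/K$,
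$$q_i\lesssim\eta^{-1}l_iJ_i\sqrt{1+A/K}.\tag{3.15}$$

By Lemmas 3.2 and 3.3(2), every index satisfies $l_i\le\omega(g_i)$, where
$$\omega(t)=t^{-1}\big(2ct+16\sqrt{At}\big)^{1/2}$$
is decreasing. No index in $\mathcal S$ is wide, so $l_i\le2l_{i+1}$ there. Consequently,
$$\sum_{i\in\mathcal S}l_iJ_i\le3\sum_{k_i\ge K}l_i(g_i-g_{i-1})\le3\int_0^{4A/K^2}\omega(t)\,dt\lesssim\frac{\sqrt{cA}}K+\sqrt{\frac AK}\lesssim\sqrt{\frac AK}.\tag{3.16}$$

*Step 5: choice of $K$.* Combining (3.13)–(3.16) yields
$$E\widehat\Delta\le E\Big[-\frac A{25}+16KG+C\eta A+\frac C\eta\Big(\frac AK+\sqrt{\frac AK}\Big)\Big].$$
Choose an absolute $\eta$ small enough, and then an absolute integer $K_0$ large enough. For $K\ge K_0$, the arithmetic–geometric mean inequality gives
$$E\widehat\Delta\le E[-A/50+16KG]+C/K.$$

If $c\ge800K_0$, take $K=\lfloor c/800\rfloor$. Then $16KG\le cG/50\le A/50$, so $E\widehat\Delta\lesssim1/c$.

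If $c<800K_0$, take $K=K_0$. Then $16K_0G\le A/100+CH$, and Lemma 3.4 gives
$$E\widehat\Delta\le C+E[-A/100+CA^{2/3}]\lesssim1\lesssim1/c.$$
Since $c\asymp m-p$, the proof is complete. ∎

### 3.4 Proof of Proposition 2.3

Since $s\ge1$, we have $p\ge1/\varepsilon_0$, so $p$ may be assumed large. Also $c<p$. Put
$$\nu=\lfloor p/4\rfloor,\qquad \tau=\lambda_\nu,\qquad \mathcal I=\{2\nu,\dots,3\nu\},\qquad \mathcal A=\{D<sG\}.$$

*Step 1: the event $\mathcal A$.* Let $Y=\sum_{j>\nu}(g_j-g_\nu)$. Then $D\ge\nu Y$ and $G\le pg_\nu+Y$. On $\mathcal A$ we have $Y\le5\varepsilon G$, so Lemma 3.2 gives $G\le2pg_\nu\le12p^2/\tau$. By (3.6),
$$\widehat\Delta\le12\varepsilon\frac{p^3}\tau1_{\mathcal A}-\Pi.\tag{3.17}$$
On $\mathcal A$ we also have
$$\sum_{i\in\mathcal I}J_i\le2(g_{3\nu+1}-g_\nu)\le\frac{2Y}{p-3\nu}\lesssim\frac{\varepsilon p}\tau.\tag{3.18}$$

*Step 2: the gain from pooling.* Call $i\in\mathcal I$ *regular* if
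$$l_j-l_k\le64(k-j)\sqrt\tau/p\qquad\text{whenever }\nu\le j<i<k\le p.$$
Both this event and $\tau$ are $\mathcal F_i$-measurable.

The irregular indices are covered by the open intervals $(j,k)$ that violate the inequality. A minimal subfamily with the same union covers each point at most twice. For that subfamily $\sum(l_j-l_k)\le2\sqrt\tau$, and hence $\sum(k-j)\le p/32$. So at most $p/32$ indices of $\mathcal I$ are irregular.

Let $N$ be the number of regular indices that are not singletons. We claim that
$$\Pi\gtrsim Np^2/\tau.\tag{3.19}$$
It suffices to show that $n^2g_b+P_b\gtrsim np^2/\tau$ for each block $b=[\alpha,\beta]$ of size $n\ge2$ containing a regular index.

If $n\le\nu/2$, then $\alpha-n\ge\nu$ and $\beta<p$. Regularity gives $l_{\alpha-n}-l_{\beta+1}\le128n\sqrt\tau/p$. For $\alpha-n\le j<\alpha$ and $r,k\in b$,
$$\lambda_ju_{jr}u_{jk}\ge\frac1{4(l_j-l_r)(l_j-l_k)}\gtrsim\frac{p^2}{n^2\tau}.$$
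There are $n\binom n2$ such terms in $P_b$, which is enough.

If $n>\nu/2$, use (3.3) with $h_j=(\lambda_j+\tau)^{-1}$ for $j\le\beta$ and $h_j=0$ otherwise. The right side is at most $pg_b$. Every term on the left is nonnegative, and each pair $\nu\le j<k\le2\nu$ contributes $2\tau h_jh_k\ge1/(2\tau)$. Hence $g_b\gtrsim p/\tau$, which proves (3.19).

*Step 3: the probability of pooling.* Let $F_i$ be the event that $i$ is regular and $J_i\le C_1\varepsilon/\tau$. By (3.18), we can choose the absolute constant $C_1$ so that
$$\sum_{i\in\mathcal I}1_{F_i}\ge p/8\quad\text{on }\mathcal A.\tag{3.20}$$
Put $\tau_0=\kappa p^4\varepsilon^{-2}\log(1/\varepsilon)$, where $\kappa$ is a small absolute constant. We show that, when $i$ is regular and $\tau\le\tau_0$,
$$\Pr(F_i\mid\mathcal F_i)\le3\varepsilon^{-1/2}\Pr(l_i\notin I\mid\mathcal F_i).\tag{3.21}$$

This is immediate if $F_i$ holds at no point of $I$. Otherwise (3.11), together with $t\le\sqrt\tau$ on $\mathcal T$, gives $\int_Iv\lesssim\varepsilon/\sqrt\tau$. Regularity gives $\sqrt v\ge p/(128\sqrt\tau)$ on $\mathcal T$. Therefore
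$$|I|\lesssim\varepsilon\sqrt\tau/p^2,\qquad \int_I\sqrt v\lesssim\varepsilon/p.$$
By the first bound, $\kappa$ can be chosen so that $2|I|^2\le\frac12\log(1/\varepsilon)$. By the second, if $\varepsilon_0$ is small, then $v^{-1/2}\ge10|I|$ at some point of $I$. Lemma 3.5(1) shows that all points within $2|I|$ of $I$ lie in $\mathcal T$ and satisfy $v^{-1/2}\ge7|I|$.

Apply Lemma 3.5(3) with $d=2|I|$, at a maximizer $t_0$ of $f$ on the closure of $I$. It gives $f\ge f(t_0)\sqrt\varepsilon/2$ on a segment of length $2|I|$. At least half of this segment is outside $I$. Thus
$$\Pr(l_i\notin I\mid\mathcal F_i)\ge\tfrac12\sqrt\varepsilon\,\Pr(l_i\in I\mid\mathcal F_i),$$
which proves (3.21).

Combining (3.19)–(3.21), we obtain
$$E\Big[\frac{p^3}\tau1_{\mathcal A\cap\{\tau\le\tau_0\}}\Big]\le24\varepsilon^{-1/2}E\Big[\frac{p^2N}\tau\Big]\lesssim\varepsilon^{-1/2}E\Pi.$$
Here $E\Pi\le E[pG+A]<\infty$. Substitution into (3.17) gives
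$$E\widehat\Delta\le\frac{12\varepsilon p^3}{\tau_0}+(C\sqrt\varepsilon-1)E\Pi\le\frac{12\varepsilon^3}{\kappa p\log(1/\varepsilon)}$$
for sufficiently small $\varepsilon_0$. ∎

### 3.5 Proof of Proposition 2.4

We first assume $1\le s\le c$, so that $c<p\le3c$. The construction tilts Stieltjes' electrostatic problem for the zeros of Laguerre polynomials (Szegő, 1975, Section 6.7). Testing minimaxity at a distant parameter is a classical device; see Berger (1976). For a sharp bound, we must keep the parameter as close to the origin as pooling allows.

*Step 1: the configuration.* Let $\gamma_i=1+\eta\varepsilon i/p$, where $0<\eta\le1$. On $x_1>\dots>x_p>0$, the function
$$c\sum_i\log x_i+2\sum_{i<j}\log(x_i-x_j)-\sum_i\gamma_ix_i$$
tends to $-\infty$ at the boundary and at infinity. At a maximizer $x$, we have $\phi_i(x)=\gamma_i$. Thus at $\lambda=x$ all indices are singletons, and $g_i=\gamma_i\in[1,2]$.

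Lemma 3.2 gives $c^2/(12p)\le x_i\le6p$ and $q_i\le4p$. The latter bounds each adjacent gap from below, so
$$x_i\asymp p,\qquad x_i-x_j\gtrsim j-i\quad(i<j),\tag{3.22}$$
uniformly in $\eta$. It follows that $D\lesssim\eta\varepsilon p^2$, whereas $sG\ge\varepsilon p^2$. Fix an absolute $\eta$ for which $D\le\varepsilon p^2/4$.

For general $\lambda$, put $q_i^0=\sum_{j\ne i}\lambda_ju_{ij}^2$ and
$$\Delta^0(\lambda)=-\sum_i\lambda_i\phi_i^2+8\sum_iq_i^0=4\sum_iq_i^0-c^2H.\tag{3.23}$$
The second equality follows from (3.5). This is the expression in Proposition 2.1 of Kubokawa and Tsukuma (2008). By the equality case of Lemma 3.1,
$$\Delta^0(x)=sG-D\ge\tfrac34\varepsilon p^2.$$

*Step 2: the mean matrix.* Let $K$ be a large absolute constant; no implied constant below depends on it. Put
$$d=\frac p\varepsilon\sqrt{K\log(e/\varepsilon)},\qquad T=pd^2,\qquad a_i=\sqrt{Tx_i}.$$
Take $\Theta=(\mathrm{diag}(a_1,\dots,a_p),\,0)$. By (3.22), $a_i\asymp pd$ and $a_i-a_{i+1}\gtrsim d$.

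Let $Z=X-\Theta$. We use the Gaussian bound
$$\Pr(\|Z\|_{\rm op}>\sqrt p+\sqrt m+t)\le e^{-t^2/2}\qquad(t>0)\tag{3.24}$$
(Davidson and Szarek, 2001, Theorem II.13). For large $K$, the event $\Omega=\{\|Z\|_{\rm op}\le K^{1/4}p\}$ satisfies $\Pr(\Omega^c)\le\exp(-\sqrt Kp^2/8)$.

Put $y_i=\lambda_i/T$. On $\Omega$, Weyl's inequality gives
$$|y_i-x_i|\lesssim|l_i-a_i|/d\le K^{-1/4}\varepsilon.\tag{3.25}$$
By (3.22), passing from $x$ to $y$ multiplies every summand of $q_i^0$ and of $H$ by $1+O(K^{-1/4}\varepsilon)$. Both terms in the last expression of (3.23) are $O(p^2)$ at $x$. Hence $\Delta^0(y)\ge\varepsilon p^2/2$ for large $K$.

On $\Omega$ we also have $q_i^0(\lambda)\lesssim p/T$ and, by (3.2), $g_i\lesssim1/T$. Let $N'$ count the indices that are not singletons. Since $A\le\sum_i\lambda_i\phi_i^2$, comparison of (3.4) with (3.23) gives
$$\widehat\Delta\ge\frac{\varepsilon p^2}{2T}-\frac{CpN'}T\quad\text{on }\Omega.\tag{3.26}$$

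*Step 3: few indices are pooled.* The symmetric matrix $\left(\begin{smallmatrix}0&\Theta\\\Theta^t&0\end{smallmatrix}\right)$ has the simple eigenvalue $a_j$, at distance $\gtrsim d$ from its other eigenvalues. On $\Omega$, the ratio $\|Z\|_{\rm op}/d$ is small. Taking the Schur complement along the eigenvector of $a_j$ therefore gives
$$|l_j-a_j-Z_{jj}|\lesssim\|Z\|_{\rm op}^2/d.$$
Put $W=(\|Z\|_{\rm op}-3\sqrt p)_+$. We have $p\le d$, and $W\le d$ on $\Omega$. Thus
$$|l_j-a_j|\lesssim1+|Z_{jj}|+W\quad\text{on }\Omega.$$
By (3.24), the variables $(l_j-a_j)1_\Omega$ have uniformly bounded sub-Gaussian norms.

Let $e_i=\phi_i(y)-\gamma_i$. By (3.22) and (3.25), on $\Omega$,
$$|e_i|\lesssim\frac1d\sum_j\frac{|l_j-a_j|}{1+(i-j)^2}.$$
The triangle inequality for the sub-Gaussian norm (Vershynin, 2018, Section 2.5) yields
$$\Pr(|e_i|\ge t,\ \Omega)\le2\exp(-\kappa d^2t^2).$$
Here and below, $\kappa$ is a positive absolute constant that may change.

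Suppose that $k$ and $k+1$ belong to one block $[\alpha,\beta]$. The partial sum conditions imply $\phi_\alpha\ge\phi_\beta$, so $e_\alpha-e_\beta\ge\eta\varepsilon(\beta-\alpha)/p$. Hence $|e_j|\ge\eta\varepsilon|j-k-\frac12|/p$ for some $j$. For large $K$, a union bound gives
$$\Pr(g_k=g_{k+1},\ \Omega)\le2\sum_j\exp\{-\kappa K\log(e/\varepsilon)(j-k-\tfrac12)^2\}\lesssim\varepsilon e^{-\kappa K/4}.$$
Therefore $E[N'1_\Omega]\lesssim\varepsilon pe^{-\kappa K}$.

*Step 4: the risk.* The quantity $H=\mathrm{tr}(XX^t)^{-1}$ is the sum of the inverse squared distances from each row of $X$ to the span of the other rows. Each squared distance is conditionally noncentral chi-squared with $c+2\ge3$ degrees of freedom. So the $L^{5/4}$ norm of $H$ is $O(p)$.

By (3.2) and Lemma 3.1, $A+4G\lesssim p^3H$. Furthermore,
$$\widehat\Delta\ge-A-4G,\qquad \|\delta^{RM*}-\Theta\|^2\le2\|Z\|^2+2A.$$
On $\Omega$ the two estimators coincide for large $K$, because $g_p\lesssim1/T$. Hence (3.26) and Hölder's inequality give
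$$\begin{aligned}R(\delta_+^{RM*},\Theta)-mp&\ge E\widehat\Delta-E\big[\|\delta^{RM*}-\Theta\|^21_{\Omega^c}\big]\\&\ge\frac{\varepsilon p^2}T\Big\{\frac12\Pr(\Omega)-Ce^{-\kappa K}\Big\}-Cp^4e^{-\sqrt Kp^2/40}.\end{aligned}$$
Since $\varepsilon\ge1/p$,
$$\frac{\varepsilon p^2}T=\frac{\varepsilon^3}{Kp\log(e/\varepsilon)}\ge\frac1{Kp^5}.$$
A single sufficiently large $K$ therefore makes the risk difference at least $\varepsilon^3/\{4Kp\log(e/\varepsilon)\}$ for all the dimensions under consideration. As $m-p\asymp p$, this proves the proposition for $s\le c$.

*Step 5: the case $s>c$.* We first show that
$$\mathcal E_+(p+1,m+1)\ge\mathcal E_+(p,m).\tag{3.27}$$
Fix a $p\times m$ matrix $\Theta_0$, and take $X=\mathrm{diag}(t,\Theta_0)+Z$. Denote its lower right block by $X_0=\Theta_0+Z_0$.

For fixed $Z$ and $t\to\infty$, the leading singular vectors of $X$ are, up to sign, within $O(1/t)$ of the first coordinate vectors. Projecting them out on both sides shows that $X$ minus its leading singular component tends to $\mathrm{diag}(0,X_0)$. Almost surely, $X_0$ has distinct positive singular values. Thus $l_1\phi_1\to0$, and the other $\phi_i$ tend to those of $X_0$. By (3.2), the first index is eventually a singleton.

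The loss of $\delta_+^{RM*}(X)$ consequently tends to
$$\|Z\|^2-\|Z_0\|^2+\|\delta_+^{RM*}(X_0)-\Theta_0\|^2.$$
Fatou's lemma proves (3.27).

If $s>c$, then $p>2c+1$, and (3.27) gives $\mathcal E_+(p,m)\ge\mathcal E_+(2c+1,3c+2)$. The latter dimensions have $s=c$ and $\varepsilon\ge1/3$. The case already proved gives $\mathcal E_+(p,m)\gtrsim1/c$, which completes the proof. ∎

## 4 Relation to the Monte Carlo studies

The dimensions $(5,8)$ and $(10,15)$ simulated by Kubokawa and Tsukuma (2008) both satisfy $p+2\le m<2p$. By Theorem 2.1, neither estimator is minimax there. The same holds at $(3,5)$, so their condition $c\ge2$ for $p=3$ cannot be relaxed to $c\ge1$.

This does not conflict with their tables, which cover finitely many mean matrices. For $s\le c$, the unfavourable matrices of Section 3.5 have singular values of order $p^2\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$, placed so that the $\phi_i$ are nearly equal but seldom pooled. Proposition 2.2 supports the practical conclusion of the simulations: for every $m\ge p+2$ and every $\Theta$, the risk of either estimator is at most $mp+C/(m-p)$.

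We have not evaluated the absolute constants, and the cases $m=p$ and $m=p+1$ are not treated here.

## References

[1] Berger, J. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.*, **4**, 33–50.

[2] Chrétien, S. and Darses, S. (2014). On the spacings between the successive zeros of the Laguerre polynomials. arXiv:1402.6603.

[3] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366. North-Holland, Amsterdam.

[4] Edelman, A. and Rao, N.R. (2005). Random matrix theory. *Acta Numerica*, **14**, 233–297.

[5] Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, **59**, 335–347.

[6] Krasikov, I. (2003). Bounds for zeros of the Laguerre polynomials. *J. Approx. Theory*, **121**, 287–291.

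[7] Kubokawa, T. and Tsukuma, H. (2008). Minimaxity of the Stein risk-minimization estimator for a normal mean matrix. Discussion Paper CIRJE-F-578, University of Tokyo.

[8] Matsuda, T. (2023). Matrix quadratic risk of orthogonally invariant estimators for a normal mean matrix. arXiv:2305.08385.

[9] Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. *Biometrika*, **102**, 843–854.

[10] Matsuda, T. and Strawderman, W.E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika*, **109**, 503–519.

[11] Robertson, T., Wright, F.T. and Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley, Chichester.

[12] Stein, C. (1973). Estimation of the mean of a multivariate normal distribution. In *Proc. Prague Symp. Asymptotic Statist.*, 345–381.

[13] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

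[14] Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. *J. Multivariate Anal.*, **99**, 2251–2264.

[15] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.
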